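# Saving a Single State of a Separating DFA Is NP-Hard, Even When Three States Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{Sep}$ algorithm of Chen, Farzan, Clarke, Tsay, and Wang finds contextual assumptions by learning a three-valued DFA (3DFA) and reducing it to a small consistent DFA. We show that, unless P = NP, no polynomial-time replacement for the reduction step can guarantee to save even one state. For every $\varepsilon>0$, it is NP-hard to tell whether an $n$-state 3DFA with at most $n^\varepsilon$ letters has a consistent DFA with three states or needs all $n$. Both numbers are best possible for such alphabets unless P = NP: when two states suffice, we find a DFA with at most $2|\Sigma|+2$ states in polynomial time. Over two letters, and assuming the Exponential Time Hypothesis, saving one state becomes hard as soon as the optimum may grow faster than $\log n/\log\log n$. Up to that order, exhaustive search finds the optimum in polynomial time. The main tool is an exact reduction from separating nondeterministic automata to separating deterministic ones. We also give 3DFAs with optimum two on which the heuristic of Chen *et al.* returns exponentially many states.

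## 1 Introduction

Assume-guarantee reasoning proves that two components $M_1$ and $M_2$ together satisfy a property $P$ without composing them. It uses an intermediate automaton $A$, the assumption, in the rule

$$\frac{\mathcal L(M_1)\cap\mathcal L(A)\subseteq\mathcal L(P)\qquad \mathcal L(M_2)\subseteq\mathcal L(A)}{\mathcal L(M_1)\cap\mathcal L(M_2)\subseteq\mathcal L(P)}.$$

When the conclusion is true, the choice $A=M_2$ satisfies both premises, but it saves no work. The aim is to find something smaller. As Gupta *et al.* [11] observed, the valid assumptions are exactly the automata that separate $L_1=\mathcal L(M_2)$ from $L_2=\mathcal L(M_1)\setminus\mathcal L(P)$.

Assumptions are commonly found by learning [5]. The $L^{Sep}$ algorithm of Chen *et al.* [4] finds a minimal separating DFA with polynomially many queries. It stores its information in a 3DFA, whose states are accepting, rejecting, or don't care, and repeatedly computes a minimal DFA consistent with that 3DFA. This step is the state reduction problem of Paull and Unger [15], which Pfleeger [16] proved NP-complete. For verification, Chen *et al.* give up minimality and use a heuristic. Later tools use solvers or state merging; see [6, 13]. It is natural to ask what guarantee an efficient reduction step could offer.

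The known limits on approximation come from finite samples, whose prefix trees are 3DFAs. Exact minimization is NP-hard there as well [1, 10]. Pitt and Warmuth [17] ruled out every guarantee polynomial in the optimum, unless P = NP. Chalermsook *et al.* [2] proved it NP-hard to distinguish optimum at most $n^\varepsilon$ from optimum at least $n^{1-\varepsilon}$, where $n$ is the sample size. Dumitru *et al.* [9] recently treated prefix-closed samples. These results leave room for an algorithm that, whenever a very small assumption exists, finds one with $n/2$ or $n/\log n$ states. Such an algorithm would be useful.

In this paper we rule out every such guarantee. Write $\operatorname{sep}(\mathcal C)$ for the size of a minimal DFA consistent with an $n$-state 3DFA $\mathcal C$. It is at most $n$.

- For every $\varepsilon>0$, it is NP-hard to distinguish $\operatorname{sep}(\mathcal C)\le 3$ from $\operatorname{sep}(\mathcal C)=n$ over alphabets of size at most $n^\varepsilon$. Over two letters, the same holds with $n^\varepsilon$ in place of $3$ (Theorem 2).
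- If $\operatorname{sep}(\mathcal C)\le2$, a consistent DFA with at most $2|\Sigma|+2$ states can be found in polynomial time (Theorem 3).
- Over two letters, under the Exponential Time Hypothesis (ETH), the threshold for the optimum is $\Theta(\log n/\log\log n)$. Up to it, exact minimization takes polynomial time. Beyond it, saving one state does not (Theorem 4).

The hard instances have infinite languages, and we make no claim about finite samples. The lower bounds concern running time, so they are consistent with the query bound of [4].

Section 2 fixes notation and Section 3 outlines the reduction, which Section 4 carries out. Section 5 draws the consequences for verification and examines the heuristic of [4]. Section 6 shows that the bounds are tight, and Section 7 concludes.

## 2 Preliminaries

DFAs are complete, $|\mathcal A|$ is the number of states of $\mathcal A$, and $z\cdot w$ is the state reached from $z$ on the string $w$. This notation extends to sets of states. The empty string is $\lambda$, and logarithms are to base two. For a regular language $L$, let $|L|$ be the size of its minimal DFA.

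A DFA *separates* $L_1$ and $L_2$ if it accepts all of $L_1$ and none of $L_2$. Let $\operatorname{sep}(L_1,L_2)$ be the least size of such a DFA, or $\infty$ if there is none.

**Definition 1.** *A three-valued nondeterministic automaton (3NFA) is a tuple $\mathcal N=(\Sigma,Q,q_0,\Delta,Acc,Rej)$. Each $\Delta(p,a)$ is a nonempty subset of $Q$, every state is reachable from $q_0$, and $Acc$ and $Rej$ are disjoint subsets of $Q$. The other states are don't care states. If every $\Delta(p,a)$ is a singleton, $\mathcal N$ is a 3DFA.*

Similar definitions appear in [6, 13]. Let $L_1(\mathcal N)$ and $L_2(\mathcal N)$ be the sets of strings that have a run to $Acc$ and to $Rej$, respectively. A DFA is *consistent* with $\mathcal N$ if it separates these languages, and $\operatorname{sep}(\mathcal N)=\operatorname{sep}(L_1(\mathcal N),L_2(\mathcal N))$. Consistency can be checked in polynomial time on the product automaton. For a 3DFA $\mathcal C$, making the don't care states rejecting shows that $\operatorname{sep}(\mathcal C)\le|\mathcal C|$.

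Two NFAs that do not both accept $\lambda$ can be combined into a 3NFA for the same pair of languages with at most two extra states. Remove any $\lambda$-moves, add a common initial state and a don't care sink, and delete unreachable states.

For a DFA $\mathcal A$ with initial state $z_0$ and a 3DFA $\mathcal C$ with initial state $s_0$, put
$$S(z)=\{s_0\cdot w \mid z_0\cdot w=z\}.$$
These sets form a closed cover in the sense of [15]. The following facts are immediate from the definition.

**Proposition 1.** *Let $\mathcal A$ be consistent with $\mathcal C$.*

1. *Every state of $\mathcal C$ lies in some $S(z)$.*
2. *$S(z)\cdot w\subseteq S(z\cdot w)$ for every string $w$.*
3. *If $S(z)$ meets $Acc$, then $z$ is accepting. If it meets $Rej$, then $z$ is rejecting.*

## 3 Overview of the Reduction

The first step turns a constraint problem into a pair of NFAs. Their strings consist of blocks, and each block ends with a claim about the parity of one letter in it. In $L_2$ all claims are correct. In $L_1$ some are wrong, in a pattern determined by the constraints. Given a solution of the constraints, a three-state DFA can catch a wrong claim in every string of $L_1$ by watching one value per variable. A DFA with $s$ states can watch only $\log s$ values per variable. For suitable unsatisfiable constraints, this forces $s$ to be superpolynomial.

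The second step removes nondeterminism. Each state is replaced by many copies, and the index of the copy selects the transition. New letters permute the indices and restart the computation. A DFA that saves even one state must confuse two states of this 3DFA. We use the new letters to turn that confusion into confusion among many copies, so that the DFA has to follow all nondeterministic runs at once. It then yields a separator for the original NFAs.

The third step, which is optional, passes to a binary alphabet.

## 4 The Reduction

### From Constraints to Nondeterministic Automata

Let $U$ be a set of variables and $D$ a set of values, both finite and nonempty. The elements of $\Omega=U\times D$ are *atoms*. The atom $(u,a)$ is *true* under an assignment $y:U\to D$ if $y(u)=a$. Let $\mathcal G$ be an NFA over $\Omega$, possibly with $\lambda$-moves.

- An assignment *hits* $\mathcal G$ if every string accepted by $\mathcal G$ contains a true atom.
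- $\mathcal G$ *evades lists of size $\Lambda$* if, for every choice of sets $T_u\subseteq D$ with $|T_u|\le\Lambda$, it accepts a string that contains no atom $(u,a)$ with $a\in T_u$.

**Lemma 1.** *From $\mathcal G$ one can construct in polynomial time NFAs with $O(|\mathcal G||\Omega|)$ states for languages $L_1,L_2$ over $3|\Omega|$ letters, with $\lambda\notin L_2$, such that:*

1. *if some assignment hits $\mathcal G$, then $\operatorname{sep}(L_1,L_2)\le3$;*
2. *if $\mathcal G$ evades lists of size $\Lambda$, then $\operatorname{sep}(L_1,L_2)>2^\Lambda$.*

*Proof.* Each atom $\ell$ has a flip letter $f_\ell$ and two test letters $t_{\ell,0},t_{\ell,1}$. A *block about* $\ell=(u,a)$ is a string
$$f_{(u,a_1)}\cdots f_{(u,a_r)}\,t_{\ell,b}\qquad(r\ge0).$$
All its letters refer to the same variable $u$. The block is *honest* if $b$ is the parity of the number of occurrences of $f_\ell$ in it, and is a *lie* otherwise. Let $H$ be the set of all honest blocks and $X_\ell$ the set of lies about $\ell$. Define
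$$L_1=\bigcup_{\ell_1\cdots\ell_r\in\mathcal L(\mathcal G)}H^*X_{\ell_1}H^*\cdots X_{\ell_r}H^*,\qquad L_2=H^+.$$

An NFA for $L_1$ stores a state of $\mathcal G$. At the start of each block it guesses the atom $\ell$, and it then counts $f_\ell$ modulo two. It advances $\mathcal G$ by $\ell$ if the block is a lie and leaves $\mathcal G$ in place otherwise. The NFA for $L_2$ is similar. Both have the stated size.

(1) Let $y$ hit $\mathcal G$. Take the states $0,1,\top$, where $0$ is initial and $\top$ is a sink and the only accepting state.

- If $\ell$ is true, $f_\ell$ exchanges $0$ and $1$, and $t_{\ell,b}$ sends $b$ to $0$ and $1-b$ to $\top$.
- If $\ell$ is false, $f_\ell$ does nothing, and $t_{\ell,b}$ sends both $0$ and $1$ to $0$.

Each variable has exactly one true atom. So a block leads from $0$ to $\top$ if it is a lie about a true atom, and back to $0$ otherwise. This DFA rejects all of $L_2$. It accepts all of $L_1$ because $y$ hits $\mathcal G$.

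(2) Suppose $\mathcal A$ separates $L_1$ and $L_2$ and has at most $2^\Lambda$ states. Consider the graph on the states $z_0\cdot h$ with $h\in H^+$, having an arc from $z$ to $z\cdot h$ for each $h\in H$. Let $Z$ be a strongly connected component that no arc leaves. All states in $Z$ are rejecting.

Call $\ell$ *unwatched* if there are $z\in Z$ and $x\in X_\ell$ with $z\cdot x\in Z$, and *watched* otherwise. Let $T_u$ be the set of values $a$ for which $(u,a)$ is watched.

We claim that $|T_u|\le\Lambda$. The argument is the usual one for the index function. Fix $z\in Z$. For $I\subseteq T_u$, let $w_I$ list the letters $f_{(u,a)}$ with $a\in I$, once each. Suppose $z\cdot w_I=z\cdot w_J$ and $a\in I\setminus J$. The block $w_I\,t_{(u,a),1}$ is honest, so it leads from $z$ into $Z$. The lie $w_J\,t_{(u,a),1}$ leads to the same state, contradicting $a\in T_u$. Thus the $2^{|T_u|}$ states $z\cdot w_I$ are distinct, which proves the claim.

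Consequently $\mathcal G$ accepts a string $\ell_1\cdots\ell_r$ of unwatched atoms. Choose $z_i\in Z$ and $x_i\in X_{\ell_i}$ with $z_i\cdot x_i\in Z$. Starting at the initial state, enter $Z$ by honest blocks. Then, for $i=1,\dots,r$, move to $z_i$ by honest blocks and read $x_i$. The resulting string belongs to $L_1$ but ends in the rejecting set $Z$, a contradiction. □

### Removing Nondeterminism

The next theorem determines the optimum of the constructed 3DFA exactly.

**Theorem 1.** *Let $\mathcal N$ be a 3NFA with $m$ states over $\Sigma$, and let $K\ge4m^5$ be an integer. In time polynomial in $K$ and $|\Sigma|$, one can construct a 3DFA $\mathcal C$ with $n=mK$ states over $|\Sigma|+3$ letters such that*
$$\operatorname{sep}(\mathcal C)=\min\{n,\operatorname{sep}(\mathcal N)\}.$$

*Proof.* Write $Q=\{0,\dots,m-1\}$ with $q_0=0$. The states of $\mathcal C$ are the pairs $(p,i)\in Q\times\mathbb Z_K$. We call $(p,i)$ a *copy* of $p$ and give it the same type as $p$ (accepting, rejecting, or don't care). The initial state is $(0,0)$.

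Fix $2m^2$ distinct indices $\iota(p,q,j)\in\mathbb Z_K$, for $p,q\in Q$ and $j\in\{0,1\}$. Add three letters $\alpha,\beta,\rho$, and define the transitions as follows.

- For $a\in\Sigma$, let $(p,i)\cdot a=(q,i)$ if $i=\iota(p,q,j)$ for some $j$ and some $q\in\Delta(p,a)$. In all other cases, let $(p,i)\cdot a=(\min\Delta(p,a),i)$.
- The letter $\alpha$ adds $1$ to the index. The letter $\beta$ exchanges the indices $0$ and $1$ and fixes the others. Neither changes $p$.
- $(p,i)\cdot\rho=(0,i+p)$.

Every permutation $\pi$ of $\mathbb Z_K$ is induced on the indices by some string $w_\pi\in\{\alpha,\beta\}^*$. Hence, if one copy of $p$ is reachable, all copies are, and so is a copy of each successor of $p$. Thus all states of $\mathcal C$ are reachable.

*Upper bound.* We know that $\operatorname{sep}(\mathcal C)\le n$. Given a DFA consistent with $\mathcal N$, let $\alpha$ and $\beta$ act on it as the identity, and let $\rho$ reset it to its initial state $z_0$. For a string $w$, obtain $u\in\Sigma^*$ by deleting everything up to and including the last $\rho$, if any, and then deleting all occurrences of $\alpha$ and $\beta$. After $w$, the DFA is in $z_0\cdot u$, and $\mathcal C$ is in a copy of a state that $\mathcal N$ can reach on $u$. So the extended DFA is consistent with $\mathcal C$.

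*Lower bound.* Let $\mathcal A$ be consistent with $\mathcal C$ and have $s<n$ states. We build an $s$-state DFA consistent with $\mathcal N$. Put
$$R(z)=\{p\in Q\mid S(z)\text{ contains at least two copies of }p\}.$$

**Claim 1.** *There is a state $z^*$ with $0\in R(z^*)$.*

Since $s<n$, some $S(z)$ contains distinct states $(p,i)$ and $(p',i')$. There is a permutation $\pi$ with $\pi(i)+p\ne\pi(i')+p'$ in $\mathbb Z_K$. Indeed, if $i=i'$, then $p\neq p'$ and any $\pi$ works. If $i\ne i'$, take $\pi(i)=0$ and $\pi(i')\notin\{0,p-p'\}$. The string $w_\pi\rho$ sends the two states to distinct copies of $0$. By Proposition 1(2), we may take $z^*=z\cdot w_\pi\rho$.

**Claim 2.** *For every state $z$ and every $a\in\Sigma$, there is a state $z'$ such that $\Delta(p,a)\subseteq R(z')$ for all $p\in R(z)$.*

Some state $\hat z$ equals $z\cdot w_\pi$ for at least a $1/s$ fraction of all permutations $\pi$. For $p\in R(z)$, let $J_p=\{i\mid(p,i)\in S(\hat z)\}$, and fix distinct copies $(p,i),(p,i')\in S(z)$. Each permutation that leads to $\hat z$ maps both $i$ and $i'$ into $J_p$. Therefore
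$$\frac1s\le\frac{|J_p|(|J_p|-1)}{K(K-1)}\le\frac{|J_p|^2}{K^2},
\qquad\text{so}\qquad |J_p|\ge\frac K{\sqrt s}>\sqrt{\frac Km}\ge2m^2.$$

We can thus choose, greedily, pairwise distinct indices $\kappa(p,q,j)\in J_p$ for all $p\in R(z)$, $q\in Q$, and $j\in\{0,1\}$. Take a permutation $\tau$ that sends each $\kappa(p,q,j)$ to $\iota(p,q,j)$, and set $z'=\hat z\cdot w_\tau a$. If $p\in R(z)$ and $q\in\Delta(p,a)$, then $S(z')$ contains both $(q,\iota(p,q,0))$ and $(q,\iota(p,q,1))$. This proves the claim.

Now define a DFA over $\Sigma$ with the same states and accepting states as $\mathcal A$. Its initial state is $z^*$, and its $a$-transition from $z$ goes to the state $z'$ of Claim 2. By induction, if it reaches $z$ on $u$, then $R(z)$ contains every state that $\mathcal N$ can reach on $u$. By Proposition 1(3), it is consistent with $\mathcal N$. □

### Passing to Two Letters

**Lemma 2.** *From a 3DFA $\mathcal C$ over $\sigma\ge3$ letters, one can construct in polynomial time a binary 3DFA $\mathcal C'$ with $|\mathcal C'|=\sigma|\mathcal C|$ and $\operatorname{sep}(\mathcal C')=\sigma\operatorname{sep}(\mathcal C)$.*

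*Proof.* Let the letters be $a_0,\dots,a_{\sigma-1}$. A state of $\mathcal C'$ is a pair $(p,d)$ of a state of $\mathcal C$ and a counter $d\in\mathbb Z_\sigma$, initially $(s_0,0)$. Put
$$(p,d)\cdot0=(p,d+1),\qquad(p,d)\cdot1=(p\cdot a_d,d).$$
The state $(p,0)$ has the type of $p$, the state $(p,1)$ is accepting, and all other states are rejecting. Applying the same construction to a DFA consistent with $\mathcal C$ gives the upper bound.

Conversely, let $\mathcal A$ be consistent with $\mathcal C'$. Let $Z_d$ be the set of its states reached by strings with counter value $d$. These sets are disjoint. To see this, take $d\ne d'$. Since $\sigma\ge3$, we may exchange their names so that $d'-d\ne-1$ in $\mathbb Z_\sigma$. A run of zeros that takes $d$ to $1$ then takes $d'$ outside $\{0,1\}$. It must be accepted from $Z_d$ and rejected from $Z_{d'}$.

Each $Z_d$ carries a DFA consistent with $\mathcal C$. Its initial state is $z_0\cdot0^d$, the letter $a_j$ acts as $0^{(j-d)\bmod\sigma}\,1\,0^{(d-j)\bmod\sigma}$, and $z$ is accepting when $z\cdot0^{\sigma-d}$ is accepting in $\mathcal A$. Hence $|Z_d|\ge\operatorname{sep}(\mathcal C)$ for every $d$. □

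### 4.1 Correctness and Complexity Analysis

A *label cover* instance consists of a bipartite graph with vertex set $U$, a label set $D$, and a partial map $\pi_e$ from $D$ to $D$ for each edge $e=(u,u')$. An assignment $y$ satisfies $e$ if $\pi_e(y(u))=y(u')$. The *value* is the largest fraction of edges, possibly with positive weights, that one assignment satisfies. We use the following result.

**Fact** (Dinur and Steurer [8, Corollary 1.4]). *For every constant $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-c}$ for label cover instances of size $\nu$ with at most $\nu$ labels.*

**Theorem 2.** *For every $\varepsilon>0$, the following problems about an $n$-state 3DFA $\mathcal C$ are NP-hard:*

1. *distinguishing $\operatorname{sep}(\mathcal C)\le3$ from $\operatorname{sep}(\mathcal C)=n$, when $\mathcal C$ has at most $n^\varepsilon$ letters;*
2. *distinguishing $\operatorname{sep}(\mathcal C)\le n^\varepsilon$ from $\operatorname{sep}(\mathcal C)=n$, when $\mathcal C$ has two letters and $\varepsilon<1$.*

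*Proof.* Use the Fact with $c=5$, and put $\Lambda=\lfloor(\log\nu)^2\rfloor$. We may assume that $\nu$ is large. The NFA $\mathcal G$ chooses an edge $e=(u,u')$ and runs through the domain of $\pi_e$ in a fixed order. For each $a$ in that domain, it reads either $(u,a)$ or $(u',\pi_e(a))$. It then accepts. Its size is polynomial in $\nu$.

If $y$ satisfies every edge, both choices at $a=y(u)$ are true atoms. So $y$ hits $\mathcal G$.

Suppose instead that the value is at most $(\log\nu)^{-5}$, and take lists $T_u$ of size at most $\Lambda$. We apply the standard rounding of lists (compare [7]). If every edge $e=(u,u')$ had some $a\in T_u$ with $\pi_e(a)\in T_{u'}$, then independent uniform choices from the lists would have expected value at least $\Lambda^{-2}>(\log\nu)^{-5}$. So some edge has no such $a$. On that edge, $\mathcal G$ can choose an unlisted atom at every step. Thus $\mathcal G$ evades lists of size $\Lambda$.

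Lemma 1 gives a 3NFA $\mathcal N$ of polynomial size, with $m$ states and alphabet $\Sigma$. In the first case $\operatorname{sep}(\mathcal N)\le3$, and in the second $\operatorname{sep}(\mathcal N)>2^\Lambda$. Put $\sigma=|\Sigma|+3$ and apply Theorem 1 with
$$K=\max\{4m^5,(3\sigma)^{\lceil1/\varepsilon\rceil}\}.$$
Then $3\sigma\le n^\varepsilon$. Also, $n=mK$ is polynomial in $\nu$, so $n\le2^\Lambda$. Hence $\operatorname{sep}(\mathcal C)$ is at most $3$ in the first case and exactly $n$ in the second. This proves (1).

Lemma 2 turns $\mathcal C$ into a binary 3DFA with $\sigma n$ states. Its optimum is either at most $3\sigma\le(\sigma n)^\varepsilon$ or exactly $\sigma n$. This proves (2). □

In particular, an approximation ratio below $n/3$ is NP-hard to achieve. The ratio $n/2$ is trivial, since it is easy to test whether one state suffices.

## 5 Automated Compositional Verification

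**Learning an assumption:** The minimal DFA for $L_1$ and the complement of the minimal DFA for $L_2$ are always separators. Efficient algorithms cannot guarantee to beat the smaller of the two.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm, given DFAs over an arbitrary alphabet for languages with $\operatorname{sep}(L_1,L_2)\le3<\min\{|L_1|,|L_2|\}$, always returns a separator with fewer than $\min\{|L_1|,|L_2|\}$ states.*

*Proof.* Take an instance $\mathcal C$ of Theorem 2(1), with $n>3$ states, and compute the minimal DFAs of its two languages. If either has fewer than $n$ states, then $\operatorname{sep}(\mathcal C)<n$, which decides the instance. Otherwise both have $n$ states. Run the algorithm up to its time bound, and check whether it returns a separator with fewer than $n$ states. This also decides the instance. □

Given the two DFAs, the membership and containment queries of [4] can be answered in polynomial time, with shortest counterexamples. The corollary therefore covers every learner whose running time against this teacher is polynomial in $|\Sigma|$, $|L_1|$, and $|L_2|$.

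**Safety properties of transition systems:** The verification experiments in [4] use labeled transition systems (LTSs). A deterministic LTS is a partial DFA in which all states accept. The hardness persists in this setting with the same numbers.

**Corollary 2.** *Let $M_1,M_2$ be deterministic LTSs with $n$ states each, over an alphabet given in the input, and let $P$ say that one designated action never occurs. It is NP-hard to distinguish whether the smallest deterministic LTS satisfying the premises of the rule has at most $3$ states or exactly $n$.*

*Proof.* Take $\mathcal C$ over $\Sigma$ from Theorem 2(1), and let $\#$ be a new action. Both components have the transitions of $\mathcal C$. Add $\#$-loops at the accepting states in $M_2$ and at the rejecting states in $M_1$. Let $\mathcal L(P)=\Sigma^*$.

A DFA consistent with $\mathcal C$ becomes a valid assumption when we add $\#$-loops at its accepting states. Conversely, a valid assumption allows all of $\Sigma^*$, because $M_2$ does. Its states reachable on $\Sigma^*$ therefore form a complete DFA. Declare a state accepting when $\#$ is enabled there. The two premises imply that this DFA is consistent with $\mathcal C$. So the smallest assumption has $\operatorname{sep}(\mathcal C)$ states. □

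**The heuristic based on maximal compatible sets:** Two states of a 3DFA are *compatible* if no string takes one to $Acc$ and the other to $Rej$. The heuristic of [4, Section 5] uses maximal sets of pairwise compatible states as the states of its DFA. It starts at a set containing the initial state. From a set $B$ on a letter $a$, it moves to a largest set containing $B\cdot a$. A set is accepting if it meets $Acc$.

This procedure need not run in polynomial time, so Theorem 2 does not apply to it. A direct example does.

**Proposition 2.** *For every even $m\ge2$, there is a 3DFA $\mathcal C$ with $3m+1$ states over four letters such that $\operatorname{sep}(\mathcal C)=2$ and the heuristic returns at least $\binom m{m/2}$ states. This holds for every rule for choosing among maximal sets, even if the output DFA is then minimized.*

*Proof.* The states are $\bot$, $u_i$, and $p_i^b$, for $0\le i<m$ and $b\in\{0,1\}$. The initial state is $u_0$, the only accepting state is $p_0^1$, and the only rejecting state is $p_0^0$. Put $u_i\cdot a=u_{i+1}$ for $i<m-1$, and $u_i\cdot e=p_i^{\,i\bmod2}$ for all $i$. Two more letters act on the subscripts of the states $p_i^b$ as generators of the symmetric group, and preserve $b$. All other transitions go to $\bot$. Both languages are nonempty, and the parity of the number of $a$'s separates them. So $\operatorname{sep}(\mathcal C)=2$.

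The only incompatible pairs are $\{p_i^0,p_i^1\}$. Hence the maximal compatible sets are
$$B_y=\{\bot,u_0,\dots,u_{m-1}\}\cup\{p_i^{y_i}\mid0\le i<m\},\qquad y\in\{0,1\}^m.$$
From any of them, the letter $e$ forces a move to $B_{0101\cdots01}$. The two generators force the corresponding permutations of $y$. So every $B_y$ with $m/2$ ones is reached. The set $B_y$ is accepting exactly when $y_0=1$. Two such sets are therefore distinguished by moving a coordinate on which they differ to position $0$. □

## 6 Tightness

### 6.1 Two States

Deciding whether two states suffice is NP-hard over unbounded alphabets, a result of Angluin reported in [17]. Nevertheless, the existence of a two-state solution can be exploited.

**Theorem 3.** *Given a 3DFA $\mathcal C$ over $\Sigma$ with $\operatorname{sep}(\mathcal C)\le2$, one can find a consistent DFA with at most $2|\Sigma|+2$ states in polynomial time.*

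*Proof.* If either language of $\mathcal C$ is empty, return a one-state DFA. Otherwise fix, for the analysis only, a consistent DFA $\mathcal A$ with rejecting state $0$ and accepting state $1$. Each letter acts on $\mathcal A$ either as a constant or as a permutation $x\mapsto x+e_a$. All sums in this proof are modulo two.

Let $Q$ be the state set of $\mathcal C$, and let $X\subseteq Q$ and $\Pi\subseteq\Sigma$. A *parity rule* for $(X,\Pi)$ consists of bits $c$ and $(e_a)_{a\in\Pi}$ with the following property. For all $p\in X$ and $w=a_1\cdots a_r\in\Pi^*$, the sum $c+e_{a_1}+\dots+e_{a_r}$ is $1$ if $p\cdot w\in Acc$ and $0$ if $p\cdot w\in Rej$.

Gaussian elimination finds a parity rule or shows that none exists. Let $W$ be the set of states on $\Pi$-labeled paths from $X$ to $Acc\cup Rej$. Introduce an unknown $x_p$ for each $p\in W$, and impose:

- $x_p=c$ for $p\in X\cap W$;
- $x_{p\cdot a}=x_p+e_a$ whenever $a\in\Pi$ and $p,p\cdot a\in W$;
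- $x_p=1$ on $Acc\cap W$ and $x_p=0$ on $Rej\cap W$.

A solution gives a parity rule. Conversely, given a rule, let $x_p$ be $c$ plus the sum of the $e_a$ along a $\Pi$-labeled path from $X$ to $p$. This does not depend on the path, as one sees by appending a fixed continuation from $p$ to $Acc\cup Rej$. These values solve the system.

The algorithm starts with $\Pi=\emptyset$. While some $a\notin\Pi$ has no parity rule for $(Q\cdot a,\Pi)$, it adds $a$ to $\Pi$.

Every letter in $\Pi$ is a permutation in $\mathcal A$. Indeed, suppose this holds so far, and let $a$ act as the constant $c$. Every state in $Q\cdot a$ is reached by a string ending in $a$, and that string takes $\mathcal A$ to $c$. So $c$ and the bits $e_b$ of $\mathcal A$, for $b\in\Pi$, form a parity rule for $(Q\cdot a,\Pi)$. Hence $a$ is not added.

When the loop stops, each $(Q\cdot a,\Pi)$ with $a\notin\Pi$ has a parity rule. So does $(\{s_0\},\Pi)$, since $\mathcal A$ supplies one. Compute one rule for each of these at most $|\Sigma|+1$ pairs.

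The output DFA stores a current rule and one bit, and accepts when the bit is $1$. It starts with the rule for $\{s_0\}$ and that rule's bit $c$. On $a\in\Pi$, it adds the current rule's $e_a$. On $a\notin\Pi$, it switches to the rule for $Q\cdot a$ and that rule's bit $c$. Consistency follows by applying the current rule to the longest suffix of the input that lies in $\Pi^*$. □

For $\varepsilon<1$ and large $n$, we have $2n^\varepsilon+2<n$. So the number $3$ in Theorem 2(1) cannot be lowered for these alphabets unless P = NP. On the 3DFAs of Proposition 2, this algorithm returns at most ten states.

### 6.2 Two Letters

ETH [12] states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in deterministic time $O(2^{\delta v})$. The next lemma does not use the Fact of Section 4.1.

**Lemma 3.** *From a 3-CNF formula with $v$ variables, one can construct in time $2^{O(\sqrt v\log v)}$ a 3NFA $\mathcal N$ over five letters with the following properties. If the formula is satisfiable, then $\operatorname{sep}(\mathcal N)=O(v/\log v)$. Otherwise $\operatorname{sep}(\mathcal N)>2^v$.*

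*Proof.* The proof is in Appendix A.1. □

**Theorem 4.** *Consider binary 3DFAs with $n$ states, and let $k(n)<n$.*

1. *If $k(n)=O(\log n/\log\log n)$, a minimal consistent DFA can be found in polynomial time whenever $\operatorname{sep}(\mathcal C)\le k(n)$.*
2. *If $k(n)=\omega(\log n/\log\log n)$ and ETH holds, no polynomial-time algorithm distinguishes $\operatorname{sep}(\mathcal C)\le k(n)$ from $\operatorname{sep}(\mathcal C)=n$.*

*Proof.* Part (1) is exhaustive search. There are $k^{2k}2^k$ binary DFAs on $k$ states with a fixed initial state, and this is polynomial in $n$ for $k\le k(n)$.

For (2), fix $0<\varepsilon<1/2$. Apply Lemma 3, then Theorem 1 with $K=2^{\lceil\varepsilon v\rceil}$, and then Lemma 2 with $\sigma=8$. For large $v$, the condition $K\ge4m^5$ holds, and the resulting binary 3DFA has $n=8mK$ states with
$$2^{\varepsilon v}\le n\le2^{2\varepsilon v}<2^v.$$
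If the formula is unsatisfiable, the optimum is $n$. If it is satisfiable, then for an absolute constant $c$ and large $v$, the optimum is at most
$$\frac{cv}{\log v}\le\frac c\varepsilon\cdot\frac{\log n}{\log\log n}\le k(n).$$
A polynomial-time distinguishing algorithm would therefore decide satisfiability in time $2^{O(\varepsilon v)}$, with an implied constant independent of $\varepsilon$. For small $\varepsilon$, this contradicts ETH. □

## 7 Conclusion

The $L^{Sep}$ algorithm finds a minimal assumption with polynomially many queries. Unless P = NP, no variant that also runs in polynomial time can guarantee an assumption smaller than the trivial ones, even when three states suffice. Over two letters and under ETH, a promise of a small optimum lets us save one state in polynomial time only up to the order at which exhaustive search already solves the problem.

One case remains open. When two states suffice but the alphabet has about $n/2$ letters or more, Theorem 3 gives no saving, and we do not know whether a state can always be saved in polynomial time. It would also be useful to identify structural properties of practical components that exclude the construction of Theorem 1.

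## A Appendix

### A.1 Proof of Lemma 3

We may assume that the formula has at least one clause, that its clauses are nonempty and distinct, and that $v$ is large. By adding unused variables, which increases $v$ by at most a factor of four, we may also assume that $v=t^2$ with $t$ a power of two.

Split the Boolean variables into $t$ groups of size $t$. Let $U=\{1,\dots,t\}$ and $D=\{0,\dots,2^t-1\}$. An atom $(j,a)$ describes a truth assignment to group $j$.

**The automaton $\mathcal G$:** It first chooses a modulus $p$ with $1\le p\le v^3$. Then, for each vector $r\in\mathbb Z_p^t$ in a fixed order, it does the following.

1. It chooses a clause $\gamma$. Let $J$ be the set of at most three groups that $\gamma$ meets.
2. It runs through all tuples $(a_j)_{j\in J}$ that satisfy $\gamma$ and have $a_j\equiv r_j\pmod p$ for all $j\in J$. For each tuple, it reads one of the atoms $(j,a_j)$.

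After the last vector it accepts. A state records $p$, $r$, $\gamma$, and the current tuple. So $\mathcal G$ has size $2^{O(\sqrt v\log v)}$ and can be built within that time bound.

Suppose $y$ satisfies the formula. Every accepting run passes through the vector $r=(y(j)\bmod p)_j$. Whichever clause it chooses there, the tuple $(y(j))_{j\in J}$ is listed, and a true atom is read. Thus $y$ hits $\mathcal G$.

Suppose the formula is unsatisfiable, and take lists $T_j$ of size at most $v$. Multiply all the positive differences between two members of the same list. There are at most $tv^2/2$ factors, each less than $2^t$, so the product is less than $2^{v^3}$. Since $\operatorname{lcm}(1,\dots,h)\ge2^h$ for $h\ge9$ [14], some $p\le v^3$ does not divide this product. Reduction modulo $p$ is then injective on each list. Let $\mathcal G$ choose this $p$.

For each $r$, let $y_r(j)$ be the member of $T_j$ congruent to $r_j$ if there is one, and $0$ otherwise. Let $\mathcal G$ choose a clause that $y_r$ violates. Each tuple listed in step 2 satisfies this clause, so it has $a_j\ne y_r(j)$ for some $j\in J$. Since $a_j\equiv r_j\pmod p$, we have $a_j\notin T_j$. Let $\mathcal G$ read this atom. Hence $\mathcal G$ evades lists of size $v$.

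**Encoding with five letters:** Take $L_1,L_2$ from Lemma 1. Name the Boolean variables by binary strings of length $h=\log v$. The code $\langle\ell\rangle$ of an atom $\ell=(j,a)$ lists, for each variable in group $j$, its name followed by its value under $a$. Define a morphism into $\{0,1,F,T_0,T_1\}^*$, where $F,T_0,T_1$ now denote letters, by
$$\eta(f_\ell)=\langle\ell\rangle F,\qquad\eta(t_{\ell,b})=\langle\ell\rangle T_b.$$
Subdividing transitions gives a 3NFA $\mathcal N$ for $\eta(L_1)$ and $\eta(L_2)$ within the stated time bound.

A separator for these images gives a separator of the same size for $L_1$ and $L_2$: let each letter act as its image. By Lemma 1(2), $\operatorname{sep}(\mathcal N)>2^v$ when the formula is unsatisfiable.

**A small separator in the satisfiable case:** Fix a satisfying assignment. Let $\varphi:\{0,1\}^{h+1}\to\{0,1\}$ test whether a name followed by a value agrees with it. A DFA can evaluate $\varphi$ by storing, after $d\le h$ bits, the resulting subfunction of the remaining bits. We count these subfunctions in the classical way (see [3]). At depth $d$ there are at most
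$$\min\{2^d,\ 2^{2^{h+1-d}}\}.$$
Each depth with $2^{h+1-d}\le h/2$ contributes at most $\sqrt v$. Every other depth has $2^d<4v/h$, and together these contribute less than $8v/h$. The total is $O(v/\log v)$.

The separator stores such a subfunction, a flag, and a state of the three-state DFA of Lemma 1(1). It evaluates $\varphi$ on successive groups of $h+1$ bits. The flag records whether all evaluations in the current code have returned $1$, so at the end of $\langle\ell\rangle$ it says whether $\ell$ is true. The action of $f_\ell$ or $t_{\ell,b}$ on the three-state DFA depends on $\ell$ only through this truth value. On $F$ or $T_b$, the separator performs that action and resets the flag and the subfunction. It is consistent with $\mathcal N$ and has $O(v/\log v)$ states. □
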